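# Finding the rule before the region in conditional linear regression: Algorithms and matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional linear regression asks for a segment of the population on which a linear predictor is accurate, with no assumption on the labels elsewhere. Known efficient algorithms describe the segment by a $k$-DNF formula, whose terms can be enumerated. We study segments that are halfspaces of probability $\alpha$, with dense predictors and Gaussian inputs in $\mathbb R^d$. For this case, existing tools take time exponential in a power of $1/\alpha$. We give an algorithm that finds a halfspace of probability $\alpha$, and a predictor fitting all but an $\varepsilon$ fraction of it, in time $d^{O(\log(1/\alpha))}\exp(\mathrm{polylog}(1/\alpha\varepsilon))$. The tolerance of the fit exceeds the promised one by a factor $O(\sqrt{\log(1/\alpha\varepsilon)})$. The algorithm recovers the predictor first, from cross-moments between the input and a complex exponential of the residual. We also prove that statistical query algorithms have complexity $d^{\Omega(\log(1/\alpha))}$, even when the labels in the halfspace are noiseless.

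## 1. Introduction

This paper concerns conditional linear regression, a problem introduced by Juba (2017). A linear model may be useless for a whole population and yet accurate on a small, simply described part of it. The learner must find that part together with the model.

We consider the following setting. The input is $x\sim\mathcal N(0,I_d)$ and the label is $y\in\mathbb R$. For an unknown slope $a^*$ and intercept $b^*$, let $r=y-\langle a^*,x\rangle-b^*$. We are promised that, for an unknown unit vector $w^*$,
$$
|r|\le\sigma\quad\text{whenever}\quad x\in S^*=\{x:\langle w^*,x\rangle\ge t\},\qquad \mathbb P(x\in S^*)=\alpha. \tag{1}
$$
Outside $S^*$ the law of $y$ given $x$ is arbitrary. We want a halfspace of probability $\alpha$ and an affine function that fits almost all labels in it to a tolerance close to $\sigma$.

Juba solved the problem for $k$-DNF conditions and predictors with a constant number of nonzero coefficients, and posed dense predictors as a challenge. Later algorithms allow dense predictors but keep the $k$-DNF conditions (Calderon et al., 2020; Liang & Juba, 2022). Huang & Juba (2025) allow halfspaces through the origin under Gaussian inputs, for classification with sparse classifiers. In each case one of the two unknowns has few enough building blocks to enumerate. In (1) neither does, which leaves the following question:

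*What is the complexity of conditional linear regression when the predictor is dense and the condition is a general halfspace of small probability?*

We show that the exponent of the dimension is $O(\log(1/\alpha))$, and that statistical query (SQ) algorithms cannot do better. Our contributions are as follows.

**1) A quasi-polynomial algorithm:** We find both the halfspace and the predictor in time $d^{O(\log(1/\alpha))}\exp(O(\log^5(1/\alpha\varepsilon)))$, up to logarithmic factors in the signal-to-noise ratio (Theorem 2). To our knowledge, no running time subexponential in every power of $1/\alpha$ was known.

**2) Recovery of the predictor without the region:** We list-decode any linear predictor that fits a $p$ fraction of the labels under *some* shifted Gaussian $\mathcal N(\mu,I_d)$ (Theorem 1). The shift is unknown and the region can have any shape. The exponent of $d$ is $O(\|\mu\|^2+1/p^2)$, although the inliers may have probability exponentially small in $\|\mu\|^2$.

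**3) A matching lower bound:** SQ algorithms have complexity $d^{\Omega(\log(1/\alpha))}$, whether they must output a segment with a predictor or only a list of slopes (Theorem 3).

**Related work.** Treating the examples outside $S^*$ as outliers leads to list-decodable regression. Its algorithms take time $d^{\mathrm{poly}(1/\alpha)}$ (Karmalkar et al., 2019; Raghavendra & Yau, 2020), and such a dependence is necessary for SQ algorithms (Diakonikolas et al., 2021).

When the predictor is known, finding the halfspace is a reliable learning problem. Diakonikolas, Ren & Zarifis (2024) solve it with dimension dependence $d^{O(\log(1/\alpha))}$ and prove a matching SQ bound. At the accuracy needed here, their running time has an additional factor $2^{\mathrm{poly}(1/\alpha)}$, even for constant $\varepsilon$. The more general method of Diakonikolas et al. (2026) takes time polynomial in $d^m\exp(m^{O(m)})$, with $m=O(\log(1/\alpha\varepsilon))$. Our second stage follows the random-walk scheme of Diakonikolas, Ren & Zarifis, which goes back to Diakonikolas et al. (2022). We remove the exponential factor by rounding tensors with Gaussian contractions, a device related to that of Barak, Kelner & Steurer (2015).

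Makkuva et al. (2019) estimate the experts of a softmax mixture before its gate, using cross-moments between transformed labels and Hermite tensors. Our first stage uses such cross-moments in the same order. Their polynomial transforms require all experts to be parametric and orthogonal to the gating vectors. Chen, Li & Song (2020) guide a random walk by Fourier moments of the residual, for mixtures in which every component is linear. Our lower bound uses the Legendre correction of Diakonikolas, Kane & Stewart (2017). It treats singular distributions by averaging over the hidden direction, as in Diakonikolas et al. (2023).

**Notation.** We write $\gamma=\mathcal N(0,I_d)$, and $\phi$ for the standard normal density. For $\alpha\in(0,1/2]$, the threshold $t\ge0$ is defined by $\int_t^\infty\phi=\alpha$. For a unit vector $w$, let $S_w=\{x:\langle w,x\rangle\ge t\}$. The tilted law $\mathbb P_\mu$ has density $e^{\langle\mu,x\rangle-\|\mu\|^2/2}$ with respect to the law $\mathbb P$ of $(x,y)$. Under $\mathbb P_\mu$, the input is $\mathcal N(\mu,I_d)$ and the law of $y$ given $x$ is unchanged. The normalized Hermite polynomials and tensors are $h_k=\mathrm{He}_k/\sqrt{k!}$ and $H_k$. Tensor norms are Frobenius norms, and $\langle\cdot,\cdot\rangle$ is bilinear on complex arguments. All implicit constants are absolute.

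## 2. Algorithms

Our algorithm estimates the predictor and the halfspace in separate stages. We first explain why the two natural ways to separate them are insufficient.

**Difficulty with ignoring the halfspace.** A generic list-decoding algorithm uses only that an $\alpha$ fraction of the examples are inliers. It is therefore subject to the $d^{\mathrm{poly}(1/\alpha)}$ lower bound. A faster method must use where the inliers lie.

**Difficulty with finding the halfspace first.** If $w^*$ were known, we could reweight the data to $\mathbb P_{tw^*}$, under which half of the examples are inliers. But without a predictor we cannot tell which examples the halfspace should avoid. Moreover, $w^*$ need not be identifiable, since the predictor may also fit many points outside $S^*$.

### 2.1. The proposed algorithm

Both stages extract a direction from a real tensor $T$ of order $k$ by the following procedure.

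> **Round$(T)$.** If $k=1$, or if a fair coin shows heads, view $T$ as a $d\times d^{k-1}$ matrix and return $Tg/\|Tg\|$ for a standard Gaussian $g$. Otherwise contract the first index of $T$ with a standard Gaussian vector and recurse. If a zero tensor occurs, return any unit vector.

#### Step 1: Estimation of the slope

Suppose that $\mathbb P_\mu(|r|\le\sigma)\ge p$ for some unknown $\mu$ with $\|\mu\|\le\lambda$, and put $\Lambda=\lambda+1/p$. Under (1), we may take $\mu=tw^*$ and $p=1/2$.

We maintain a guess $\nu$ for $\mu$ and a guess $c$ for $a^*$. For a frequency $\omega$, consider the tensors
$$
T_k=\mathbb E_\nu\big[e^{i\omega(y-\langle c,x\rangle)}H_k(x-\nu)\big], \tag{2}
$$
which can be estimated by importance weighting. Combine the two unknown errors into one complex vector,
$$
\zeta=(\mu-\nu)-i\omega(a^*-c).
$$
We show in Appendix D that
$$
\Big|\sum_{k\ge0}\frac{\langle T_k,\zeta^{\otimes k}\rangle}{\sqrt{k!}}\Big|
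=e^{\omega^2\|a^*-c\|^2/2}\,\big|\mathbb E_\mu e^{i\omega r}\big|. \tag{3}
$$

The outliers can cancel $\mathbb E_\mu e^{i\omega r}$ at a given frequency. They cannot cancel it on average over a triangular distribution of frequencies, because that distribution has a nonnegative Fourier transform. The right side of (3) is therefore often large, and some $T_k$ of order $O(\Lambda^2)$ must correlate with $\zeta^{\otimes k}$. Rounding this tensor gives a direction that improves either $\nu$ or $c$. Since $\nu$ can improve only a bounded number of times, $c$ must improve eventually.

> **Algorithm 1: Halving the error of a slope**
>
> **Input:** a slope $c$ and a radius $R$.
> 1. Set $\nu=0$, $\Omega=24/(pR)$, $s_0=1/1280$, $L=200\Lambda$ and $N_1=\lceil(24\Lambda/s_0)^2\rceil$.
> 2. Repeat $N_1$ times:
>    - Draw $\omega$ with density $\Omega^{-1}(1-|\omega|/\Omega)_+$, and $k$ uniformly from $\{1,\dots,\lfloor eL^2\rfloor\}$.
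>    - Estimate (2) from fresh samples. Let $\hat T$ be the real or imaginary part of the estimate, chosen at random.
>    - Let $\hat v=\mathrm{Round}(\hat T)$.
>    - Make one of the four updates $\nu\leftarrow\nu\pm s_0\hat v$, $\;c\leftarrow c\pm s_0\hat v/\Omega$, chosen at random.
> 3. Return one of the $N_1+1$ iterates of $c$, chosen at random.

A single run succeeds with small probability, so we make many runs. We prune the results regularly to keep the list short as $R$ decreases (Appendix C.1).

#### Step 2: Estimation of the halfspace

Given a candidate predictor, let $\mathcal B$ be the event that its error is large. For the right candidate, $\mathcal B$ almost avoids $S^*$.

Let $w$ be a guess at an acute angle to $w^*$, and let $v$ be the direction of the part of $w^*$ orthogonal to $w$. Almost every point of $\mathcal B\cap S_w$ satisfies $\langle v,x\rangle\le t$. A distribution with this missing tail differs from a Gaussian in one of its first $O(1+t^2)$ moments, and that moment reveals a direction in which to rotate $w$.

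> **Algorithm 2: Finding a halfspace that avoids an event**
>
> **Input:** an event $\mathcal B$ determined by $(x,y)$.
> 1. Set $\varepsilon_0=\alpha\varepsilon/2$ and $q=2+\log(1/\varepsilon_0)$. Let $m$ be the least odd integer with $m\ge44(t+1)^2$. Set $L=9\sqrt{mq}$, $\rho=1/(80L)$ and $N_2=\lceil8\rho^{-2}\log(1024/\varepsilon_0^4)\rceil$.
> 2. Draw a uniformly random unit vector $w$. Repeat $N_2$ times:
>    - Draw $k$ uniformly from $\{1,\dots,m\}$.
>    - From fresh samples, compute an estimate $\hat T$ of $\mathbb E[H_k(x_\perp)\mid\mathcal B\cap S_w]$, where $x_\perp$ is the projection of $x$ to $w^\perp\cong\mathbb R^{d-1}$.
>    - Let $\hat v=\mathrm{Round}(\hat T)\in w^\perp$.
>    - Draw $s$ uniformly from the powers of two in $[\rho\varepsilon_0^2/64,1]$, and set $w\leftarrow(w+s\hat v)/\|w+s\hat v\|$.
> 3. Return all iterates of $w$.

## 3. Theoretical analysis

Our upper bounds use the following assumptions.

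1. The examples are independent, with $x\sim\mathcal N(0,I_d)$ and $d\ge2$.
2. We know $\sigma>0$ and a bound $B\ge\|a^*\|$. We write $\ell_B=\log(2+B/\sigma)$.
3. Running time counts real arithmetic operations, elementary function evaluations and random draws. It also bounds the number of examples.

**Remark.** Some restriction on the inputs is natural. Without one, Juba (2017) shows that even conjunctive conditions are as hard as learning DNF formulas. We assume nothing about $b^*$, the angle between $a^*$ and $w^*$, or the moments of $y$. The noise may depend on $x$. If there is no noise, $\sigma$ can be any target accuracy.

**Theorem 1 (Recovery of the slope).** *Let $\lambda\ge0$ and $p\in(0,1]$ be given, and put $\Lambda=\lambda+1/p$. Suppose that $\mathbb P_\mu(|r|\le\sigma)\ge p$ for some $\mu$ with $\|\mu\|\le\lambda$. In time $d^{O(\Lambda^2)}e^{O(\Lambda^6)}\ell_B^2$, one can compute a list of $e^{O(\Lambda^6)}$ vectors which, with probability at least $0.99$, contains a vector within $24\sigma/p$ of $a^*$.*

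*Proof (sketch).* By (3), each step of Algorithm 1 decreases $\|\mu-\nu\|^2+\Omega^2\|a^*-c\|^2$ by a constant with probability $e^{-O(\Lambda^2)}$. A run therefore halves the error with probability $e^{-O(\Lambda^4)}$. Well-separated slopes fit almost disjoint sets of examples, which allows pruning. See Appendix C.1. ∎

For halfspaces, this recovers the slope even when half of the labels inside the halfspace are also arbitrary.

**Corollary 1.** *Suppose that a halfspace $S^*$ of probability $\alpha\le1/2$ satisfies $\mathbb P(|r|\le\sigma\mid x\in S^*)\ge1/2$. In time $d^{O(\log(1/\alpha))}\exp(O(\log^3(1/\alpha)))\,\ell_B^2$, one can compute a list which, with probability at least $0.99$, contains a vector within $O(\sigma\sqrt{\log(1/\alpha)})$ of $a^*$.*

In particular, the corollary applies when the mean squared error on $S^*$ is at most $\sigma^2/2$. Our main result adds the halfspace.

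**Theorem 2 (Conditional linear regression).** *There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$ be given. Suppose that a halfspace $S^*$ of probability at least $\alpha$ satisfies*
$$
\mathbb P(x\in S^*,\ |r|>\sigma)\le(\alpha\varepsilon)^{C_0},
$$
*as is the case under (1). In time*
$$
d^{O(\log(1/\alpha))}\exp\big(O(\log^5(1/\alpha\varepsilon))\big)\,\ell_B^2,
$$
*one can compute a halfspace $\hat S$ of probability exactly $\alpha$ and a pair $(\hat a,\hat b)$ such that, with probability at least $0.9$,*
$$
\mathbb P\Big(|y-\langle\hat a,x\rangle-\hat b|>O\big(\sigma\sqrt{\log(1/\alpha\varepsilon)}\big)\ \Big|\ x\in\hat S\Big)\le\varepsilon .
$$

*Proof (sketch).* Theorem 1 gives a list containing a slope with error $O(\sigma)$. Quantiles of the residual give candidate intercepts. We run Algorithm 2 for every pair and select a result on fresh data. See Appendix C.3. ∎

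We next show that the exponent of $d$ is necessary in the SQ model. An SQ algorithm sees no examples. It submits measurable functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial additive error, called the tolerance.

**Theorem 3 (Lower bound).** *There are absolute constants $c_0,C_1,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $d\ge C_1\log^2(1/\alpha)$. There are distributions $\mathbb P^w$, indexed by unit vectors, under which $x\sim\gamma$ and $y=\langle w,x\rangle$ on $S_w$. Let $w$ be uniformly random, and consider an SQ algorithm making at most $d^{c_0\log(1/\alpha)}$ queries of tolerance at least $d^{-c_0\log(1/\alpha)}$. Against a suitable oracle, it accomplishes either of the following tasks with probability at most $1/3$:*

*(a) Output at most $e^{c_0d}$ vectors, one of which is within $1/2$ of $w$.*

*(b) Output a set $S$ with $\gamma(S)\ge\alpha/2$ and a function $f$ such that $\mathbb P^w\big(|y-f(x)|\le\frac1{8(t+1)}\mid x\in S\big)\ge1/2$.*

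*Proof (sketch).* We choose the labels outside $S_w$ so that, conditionally on $y$, the variable $\langle w,x\rangle$ has its first $\Omega(t^2)$ moments equal to those of a standard Gaussian. For most $w$, a fixed query then cannot distinguish $\mathbb P^w$ from a distribution in which $x$ and $y$ are independent. See Appendix C.4. ∎

## 4. Discussion

With Gaussian inputs, halfspace conditions and dense predictors, conditional linear regression can be solved with dimension exponent $O(\log(1/\alpha))$, and no SQ algorithm has a smaller order of exponent. In list-decodable regression the SQ exponent is a power of $1/\alpha$. Knowing that the inliers fill a halfspace thus helps exponentially, even when the halfspace is unknown.

Several questions remain. Our dependence on $1/\varepsilon$ is quasi-polynomial, and we do not know whether the factor $\sqrt{\log(1/\alpha\varepsilon)}$ in the tolerance is necessary. The lower bound applies only to SQ algorithms. Identity (3) is specific to Gaussian inputs, and we have not optimized the constants.

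## References

- Barak, B., Kelner, J., and Steurer, D. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- Calderon, D., Juba, B., Li, S., Li, Z., and Ruan, L. Conditional linear regression. AISTATS, 2020.
- Chen, S., Li, J., and Song, Z. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.
- Diakonikolas, I., Iakovidis, G., Kane, D. M., and Ma, M. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
- Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC, 2022.
- Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T., and Stewart, A. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.
- Diakonikolas, I., Kane, D. M., Ren, L., and Sun, Y. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS, 2023.
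- Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- Diakonikolas, I., Ren, L., and Zarifis, N. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.
- Huang, J. and Juba, B. Distribution-specific agnostic conditional classification with halfspaces. ICLR, 2025.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Juba, B. Conditional sparse linear regression. ITCS, 2017.
- Karmalkar, S., Klivans, A., and Kothari, P. List-decodable linear regression. NeurIPS, 2019.
- Liang, L. and Juba, B. Conditional linear regression for heterogeneous covariances. AISTATS, 2022.
- Makkuva, A. V., Oh, S., Kannan, S., and Viswanath, P. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. ICML, 2019.
- Raghavendra, P. and Yau, M. List decodable learning via sum of squares. SODA, 2020.

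# Appendix

**Organization.**

- Appendices A and B contain the Gaussian facts and the rounding lemma.
- Appendix C proves the results of Section 3.
- Appendices D and E prove the two lemmas that analyze Algorithms 1 and 2.

## A. Toolbox for Gaussian analysis

We use the following standard facts; see Janson (1997) for the first three.

**(F1)** For $\zeta\in\mathbb C^d$,
$$
e^{\langle\zeta,x\rangle-\langle\zeta,\zeta\rangle/2}=\sum_{k\ge0}\frac{\langle H_k(x),\zeta^{\otimes k}\rangle}{\sqrt{k!}}\quad\text{in }L^2(\gamma).
$$
For $F\in L^2(\gamma)$, we have $\sum_k\|\mathbb E[F(x)H_k(x)]\|^2=\mathbb E|F(x)|^2$.

**(F2)** For a real symmetric tensor $A$, we have $\mathbb E\langle A,H_k(x)\rangle^2=\|A\|^2$. Hence $\mathbb E\|H_k(x)\|^2=\binom{d+k-1}{k}\le d^k$. For a unit vector $v$,
$$
\langle H_k(x),v^{\otimes k}\rangle=h_k(\langle v,x\rangle),\qquad
\mathbb E[H_k(x)\mid\langle v,x\rangle]=h_k(\langle v,x\rangle)\,v^{\otimes k}.
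$$

**(F3)** A polynomial $Q$ of degree $k$ satisfies $\|Q\|_{L^q(\gamma)}\le(q-1)^{k/2}\|Q\|_{L^2(\gamma)}$ for $q\ge2$.

**(F4)** For $t\ge0$, the Gaussian tail satisfies $\phi(t)/(t+1)\le\alpha\le\frac12e^{-t^2/2}$. In particular, $(t+1)^2=O(\log(1/\alpha))$.

**(F5)** By Cauchy–Schwarz, $\mathbb P_\mu(E)\le e^{\|\mu\|^2/2}\,\mathbb P(E)^{1/2}$ for every event $E$.

## B. Toolbox for tensor rounding

**Lemma 1.** *Let $T$ be a real tensor of order $k\ge1$ with $\|T\|\le1$. Suppose that $\|u\|\le L$ and $|\langle T,u^{\otimes k}\rangle|\ge\sqrt{k!}$. Then $k\le eL^2$. If $\|\hat T-T\|\le\frac12e^{-L^2/2}$, then $\hat v=\mathrm{Round}(\hat T)$ satisfies $\langle\hat v,u\rangle\ge1/80$ with probability at least $e^{-400L^2}$.*

*Proof.* Put $v=u/\|u\|$. We first prove the following claim by induction on $k$.

*Claim.* If $\kappa\in(0,1]$ and a nonzero tensor $A$ of order $k$ satisfies $|\langle A,v^{\otimes k}\rangle|\ge\kappa^k\|A\|$, then $\langle\mathrm{Round}(A),v\rangle\ge\kappa/16$ with probability at least $e^{-16k/\kappa^2}$.

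The procedure is invariant under positive scaling, so assume $\|A\|=1$. Let $a=\|A(v,\cdot)\|$ be the norm after contracting the first index with $v$.

Suppose that $a\ge\kappa/4$, which always holds when $k=1$. The procedure stops immediately with probability at least $1/2$. We have $\langle Ag,v\rangle\sim\mathcal N(0,a^2)$ and $\mathbb E\|Ag\|^2=1$. With probability at least $0.15-1/16$, both $\langle Ag,v\rangle\ge a$ and $\|Ag\|\le4$ hold. This proves the claim in this case.

Suppose that $a<\kappa/4$. The procedure recurses with probability $1/2$. Write its Gaussian vector as $\xi v+g_\perp$ with $g_\perp\perp v$, so that the next tensor is
$$
A'=\xi A(v,\cdot)+A(g_\perp,\cdot).
$$
By Markov's inequality, $\|A(g_\perp,\cdot)\|\le2$ with probability at least $3/4$. By symmetry, $\langle A(g_\perp,\cdot),v^{\otimes(k-1)}\rangle\langle A,v^{\otimes k}\rangle\ge0$ with probability at least $1/2$. Both hold with probability at least $1/4$. Independently, $\xi\in[4/\kappa,5/\kappa]$ with probability at least $\phi(5/\kappa)$. On these events,
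$$
\|A'\|\le\tfrac54+2\le4,\qquad|\langle A',v^{\otimes(k-1)}\rangle|\ge4\kappa^{k-1},
$$
so the induction hypothesis applies to $A'$. Since $\phi(5/\kappa)/8\ge e^{-16/\kappa^2}$, the claim follows.

Now let $\beta=|\langle T,v^{\otimes k}\rangle|$. We have
$$
1\ge\beta\ge\frac{\sqrt{k!}}{\|u\|^k}\ge\Big(\frac{\sqrt{k/e}}{\|u\|}\Big)^k,
$$
which gives $k\le eL^2$. Also $\beta\ge e^{-L^2/2}$, because $L^{2k}/k!\le e^{L^2}$. Thus $\|\hat T-T\|\le\beta/2$, and
$$
\frac{|\langle\hat T,v^{\otimes k}\rangle|}{\|\hat T\|}\ge\frac\beta3\ge\kappa^k\qquad\text{for }\ \kappa=\frac{\sqrt{k/e}}{3\|u\|}\le1 .
$$
The claim gives $\langle\hat v,u\rangle\ge\sqrt{k/e}/48\ge1/80$ with probability at least $\exp(-144e\|u\|^2)\ge e^{-400L^2}$. ∎

## C. Proofs of Section 3

The upper bounds rest on two lemmas, proved in Appendices D and E.

**Lemma 2 (Progress on the slope).** *Under the hypotheses of Theorem 1, suppose that $\|c-a^*\|\le R$ and $R\ge24\sigma/p$. Algorithm 1 runs in time $d^{O(\Lambda^2)}$. With probability at least $e^{-O(\Lambda^4)}$, it returns a vector within $R/2$ of $a^*$.*

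**Lemma 3 (Progress on the halfspace).** *With the parameters of Algorithm 2, suppose that $\mathbb P(\mathcal B\cap S_{w^*})\le\varepsilon_0^2\,9^{-m}/16$. Algorithm 2 runs in time $d^{O(m)}e^{O(mq)}$. With probability at least $e^{-O(m^2q^3)}$, one of its iterates satisfies $\mathbb P(\mathcal B\cap S_w)\le\varepsilon_0$.*

### C.1. Proof of Theorem 1

Set
$$
p_0=p^2e^{-\lambda^2},\qquad R_0=24\sigma/p,\qquad J=\lceil\log_2(1202/p_0^3)\rceil=O(\Lambda^2).
$$
By (F5), $\mathbb P(|r|\le\sigma)\ge p_0$.

The algorithm works in phases. It maintains a radius $R$ and a list of at most $9/p_0$ slopes, one of which is within $R$ of $a^*$. Initially the list is $\{0\}$ and $R=2^nR_0$, where $n\ge J$ is the least integer for which $R\ge B$. Every phase but the last halves $R$, and the last has $R=2^JR_0$. There are $O(\ell_B)$ phases.

*Generating candidates.* Starting from a list member, apply Algorithm 1 successively with radii $R,R/2,\dots,2^{1-J}R$. By Lemma 2, a start within $R$ of $a^*$ ends within $R'=2^{-J}R$ with probability at least $e^{-O(\Lambda^6)}$. Repeating this $e^{O(\Lambda^6)}\log(1/\delta)$ times for every member produces such a candidate with probability at least $1-\delta$. In the last phase $R'=R_0$, so we take $\delta=1/200$ and output all candidates.

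*Pruning.* In the other phases, put $\tau=3R'/p_0$. Draw a fresh sample, and keep a candidate $c$ if some interval of length $2\tau$ contains at least a $p_0/2$ fraction of the residuals $y-\langle c,x\rangle$. Suppose there are $M$ candidates. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(p_0^{-2}\log(M/\delta))$ examples make all these empirical interval probabilities accurate to $p_0/4$, with probability at least $1-\delta$.

If $\|c-a^*\|\le R'$, then Chebyshev's inequality and $\sigma\le R'$ give
$$
\mathbb P(|y-\langle c,x\rangle-b^*|\le\tau)\ge p_0-\mathbb P(|\langle a^*-c,x\rangle|>2R'/p_0)\ge3p_0/4 .
$$
Such a candidate is therefore kept. The new list is a maximal set of kept candidates with pairwise distances greater than $200\tau/p_0^2$. It contains a vector within $R'+600R'/p_0^3\le R/2$ of $a^*$.

It remains to bound the size of this list. Each member $c$ has an event $E_c=\{|y-\langle c,x\rangle-b_c|\le\tau\}$ of probability at least $p_0/4$, for some $b_c$. On $E_c\cap E_{c'}$, the Gaussian variable $\langle c-c',x\rangle$ lies in a fixed interval of length $4\tau$. Hence
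$$
\mathbb P(E_c\cap E_{c'})\le2\tau/\|c-c'\|\le p_0^2/100 .
$$
If there were $\lceil8/p_0\rceil\le9/p_0$ members, Bonferroni's inequality would give their union probability at least $2-81/200>1$. So the size bound holds. If it is ever violated, the algorithm aborts.

Taking $\delta$ to be a sufficiently small multiple of $1/\ell_B$ in these phases, a union bound gives success probability $0.99$ within the stated time. ∎

### C.2. Proof of Corollary 1

Write $S^*=S_{w^*}$ and take $\mu=tw^*$. On $S^*$, the density of $\mathbb P_\mu$ with respect to $\mathbb P$ is $e^{t\langle w^*,x\rangle-t^2/2}\ge e^{t^2/2}$. By (F4),
$$
\mathbb P_\mu(|r|\le\sigma)\ge\tfrac12e^{t^2/2}\alpha\ge\frac1{6(t+1)} .
$$
Apply Theorem 1 with this value of $p$ and with $\lambda=t$. Then $\Lambda=O(\sqrt{\log(1/\alpha)})$. ∎

### C.3. Proof of Theorem 2

Shrinking $S^*$ preserves the hypothesis, so assume $S^*=S_{w^*}$. Put $\eta=(\alpha\varepsilon)^{C_0}$. Since $m=O(\log(1/\alpha))$ and $\alpha\varepsilon\le1/2$, we can fix $C_0$ so that $2\eta\le\varepsilon_0^2\,9^{-m}/16$.

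*Slope.* For $\mu=tw^*$ we have $\mathbb P_\mu(S^*)=1/2$. By (F5) and (F4),
$$
\mathbb P_\mu(x\in S^*,\ |r|>\sigma)\le e^{t^2/2}\sqrt\eta\le\frac{\sqrt\eta}{2\alpha}\le\frac14 .
$$
Theorem 1, with $\lambda=t$ and $p=1/4$, gives a list that contains some $c$ with $\|c-a^*\|\le96\sigma$, with probability at least $0.99$.

*Intercept.* Let $K=\sqrt{2\log(2/\eta)}=O(\sqrt{\log(1/\alpha\varepsilon)})$. For this $c$, we have $\mathbb P(|\langle a^*-c,x\rangle|>96K\sigma)\le\eta$. Hence
$$
\mathbb P\big(x\in S^*,\ |y-\langle c,x\rangle-b^*|>97K\sigma\big)\le2\eta. \tag{4}
$$
The residual $y-\langle c,x\rangle$ thus lies within $97K\sigma$ of $b^*$ with probability at least $\alpha/2$. With probability $0.99$, this interval contains at least an $\alpha/4$ fraction of $O(\alpha^{-2})$ fresh residuals. It then contains an empirical quantile $b$ whose level is a multiple of $\alpha/8$. We pair every listed slope with all of its quantiles at these levels.

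*Halfspace.* For each pair, define
$$
\mathcal B_{c,b}=\{|y-\langle c,x\rangle-b|>194K\sigma\}.
$$
By (4), the pair just identified satisfies $\mathbb P(\mathcal B_{c,b}\cap S^*)\le2\eta$, so Lemma 3 applies to it. Run Algorithm 2 independently $e^{O(m^2q^3)}$ times for every pair. With probability $0.99$, some resulting triple $(c,b,w)$ has $\mathbb P(\mathcal B_{c,b}\cap S_w)\le\alpha\varepsilon/2$.

Finally, estimate this probability for all triples to accuracy $\alpha\varepsilon/4$ on a fresh sample, and return the triple with the smallest estimate. With probability $0.99$, it satisfies $\mathbb P(\mathcal B_{c,b}\mid x\in S_w)\le\varepsilon$. The running time follows from $\Lambda^2,m=O(\log(1/\alpha))$ and $q=O(\log(1/\alpha\varepsilon))$. ∎

### C.4. Proof of Theorem 3

Let $m$ now be the largest even integer at most $t^2/8$. If $\alpha_0$ is small, then $t$ is large and $m\ge\frac19\log(1/\alpha)$.

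*The labels.* Let $I=[-t/2,t/2]$. With $P_j$ the Legendre polynomials, define
$$
G(z,s)=\sum_{j=0}^m\frac{2j+1}{t}P_j(2z/t)P_j(2s/t).
$$
For every polynomial $Q$ of degree at most $m$ and every real $s$, we have $\int_IG(z,s)Q(z)\,dz=Q(s)$. Recall that $|P_j(u)|\le1$ on $[-1,1]$ and $|P_j(u)|\le(2u)^j$ for $u\ge1$. So for $z\in I$ and $s\ge t$,
$$
|G(z,s)|\le U(s):=\frac{(m+1)^2}{t}\Big(\frac{4s}t\Big)^m .
$$
Put
$$
Z=\int_t^\infty U(s)\phi(s)\,ds,\qquad g(s)=\frac{U(s)\phi(s)}Z\quad(s\ge t),\qquad\bar G(z)=\int_t^\infty G(z,s)\phi(s)\,ds .
$$
Using $(s/t)^m\le e^{m(s-t)/t}$ and $\phi(s)\le\phi(t)e^{-t(s-t)}$, we get
$$
Z\le\frac{(m+1)^24^m\phi(t)}{t^2-m}\le\frac{\phi(t/2)}2 .
$$
The last inequality holds for large $t$, because $4^m\le e^{0.18t^2}$ and $\phi(t)=e^{-3t^2/8}\phi(t/2)$.

Under $\mathbb P^w$, draw $x\sim\gamma$ and put $z=\langle w,x\rangle$. If $z\ge t$, set $y=z$. Otherwise draw $y$ from the density
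$$
s\mapsto g(s)+\mathbf 1\{z\in I\}\,\frac{g(s)\bar G(z)-\phi(s)G(z,s)}{\phi(z)},\qquad s\ge t .
$$
The second term integrates to zero, and its absolute value is at most $2Zg(s)/\phi(t/2)\le g(s)$. So this is a probability density.

For $Q$ of degree at most $m$, the signed measure $\mathbb E[Q(z)\mathbf 1\{y\in ds\}]$ has density
$$
Q(s)\phi(s)+g(s)\int_{-\infty}^tQ\phi+g(s)\int_t^\infty Q\phi-\phi(s)Q(s)=g(s)\,\mathbb EQ(z).
$$
Hence $y$ has density $g$, and $\xi_k(y):=\mathbb E[h_k(z)\mid y]$ vanishes for $1\le k\le m$. For every $k$, Jensen's inequality gives $\mathbb E\xi_k(y)^2\le1$.

*A single query.* Let $\mathbb P^0=\gamma\otimes g$. We claim that every measurable $\psi$ with values in $[-1,1]$ satisfies
$$
\mathbb E_w\big(\mathbb E^w\psi-\mathbb E^0\psi\big)^2\le3\Big(\frac m{d-2}\Big)^{m/2}\le d^{-m/4}. \tag{5}
$$
The second inequality holds when $C_1$ is large.

For the first, begin with a continuous $\psi$, and let $\psi_k(y)=\int\psi(x,y)H_k(x)\,d\gamma(x)$. For $0<\varrho<1$, Mehler's formula gives, at every $(x,y)$,
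$$
\psi^{\varrho}(x,y):=\int\psi\big(\varrho x+\sqrt{1-\varrho^2}\,x',y\big)\,d\gamma(x')=\sum_k\varrho^k\langle\psi_k(y),H_k(x)\rangle .
$$
The series also converges in $L^1(\mathbb P^w)$, since $\|\psi_k(y)\|\le1$ and $\mathbb E\|H_k\|$ grows polynomially in $k$. By (F2), $\mathbb E^w[H_k(x)\mid y]=\xi_k(y)w^{\otimes k}$. Therefore
$$
\mathbb E^w\psi^\varrho-\mathbb E^0\psi=\sum_{k>m}\varrho^k\langle A_k,w^{\otimes k}\rangle,\qquad A_k=\mathbb E[\xi_k(y)\psi_k(y)].
$$
Cauchy–Schwarz and (F1) give $\sum_k\|A_k\|^2\le1$.

The squared norm of the map $A\mapsto\langle A,w^{\otimes k}\rangle$, from tensors to $L^2$ of the sphere, equals the norm of the integral operator with kernel $\langle w,w'\rangle^k$. By Schur's test, this is at most $\mathbb E|w_1|^k$. The triangle inequality and Cauchy–Schwarz now give
$$
\mathbb E_w\big(\mathbb E^w\psi^\varrho-\mathbb E^0\psi\big)^2\le\sum_{k>m}\mathbb E|w_1|^k\le2\,\mathbb E\frac{w_1^m}{1-w_1^2}.
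$$
The density of $w_1$ is proportional to $(1-s^2)^{(d-3)/2}$. So the last expectation is $\frac{d-2}{d-3}\le\frac32$ times the $m$-th moment of a coordinate of a random unit vector in $\mathbb R^{d-2}$. That moment is at most $(m/(d-2))^{m/2}$.

Letting $\varrho\to1$ proves (5) for continuous $\psi$, by bounded convergence. A measurable $\psi$ is a limit in $L^1(\mathbb P^0+\mathbb E_w\mathbb P^w)$ of continuous functions with values in $[-1,1]$, and (5) passes to this limit.

*The algorithm.* Fix its randomness. The oracle answers $\mathbb E^0\psi$ whenever that is a valid answer. Consider the run in which every answer is $\mathbb E^0\psi$. Its queries and output do not depend on $w$. By (5) and Markov's inequality, the actual run differs from it with probability at most $d^{3c_0\log(1/\alpha)-m/4}$. This is at most $0.1$ for $c_0\le1/200$.

For task (a), a fixed vector is within $1/2$ of $w$ with probability $e^{-\Omega(d)}$. So a fixed list succeeds with probability at most $0.1$ if $c_0$ is small.

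For task (b), note that $s^m\phi(s)$ decreases on $[t,\infty)$, so $g\le\phi(t)/\alpha\le t+1$. For fixed $S$ and $f$, let $\psi$ be the indicator of $\{x\in S,\ |y-f(x)|\le\frac1{8(t+1)}\}$. Then $\mathbb E^0\psi\le\gamma(S)/4$, whereas success requires $\mathbb E^w\psi\ge\gamma(S)/2$. By (5), this happens with probability at most $64d^{-m/4}/\alpha^2$, which is at most $0.1$ when $C_1$ is large. ∎

## D. Proof of Lemma 2

Consider a state with $\|\mu-\nu\|\le\lambda$ and $R/2<\|a^*-c\|\le R$. Its potential is
$$
\Psi=\|\mu-\nu\|^2+\Omega^2\|a^*-c\|^2\le(24\Lambda)^2 .
$$
Call a step *successful* if it decreases one of the two terms by at least $s_0^2$. The other term is then unchanged. We show that each step from such a state is successful with probability at least $e^{-O(\Lambda^2)}$.

*Proof of identity (3).* Write $\delta=\mu-\nu$ and $\theta=\omega(a^*-c)$, so that $\zeta=\delta-i\theta$. Under $\mathbb P_\nu$, the vector $x-\nu$ is standard Gaussian. The tensors (2) are the Hermite coefficients of a function of modulus at most one, so $\|T_k\|\le1$. By (F1),
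$$
\sum_k\frac{\langle T_k,\zeta^{\otimes k}\rangle}{\sqrt{k!}}=\mathbb E_\nu\big[e^{i\omega(y-\langle c,x\rangle)}\,e^{\langle\zeta,x-\nu\rangle-\langle\zeta,\zeta\rangle/2}\big].
$$
The second exponent equals
$$
\big(\langle\delta,x-\nu\rangle-\tfrac12\|\delta\|^2\big)+\tfrac12\|\theta\|^2-i\langle\theta,x\rangle+i\langle\theta,\mu\rangle .
$$
The expression in parentheses is $\log(d\mathbb P_\mu/d\mathbb P_\nu)$. Moreover, $\omega(y-\langle c,x\rangle)-\langle\theta,x\rangle=\omega r+\omega b^*$. Taking absolute values proves (3).

*A useful frequency.* Let $\chi(\omega)=\mathbb E_\mu e^{i\omega r}$. Since $\Omega\sigma\le1$, averaging over the triangular density gives
$$
\mathbb E_\omega|\chi(\omega)|\ge\mathbb E_\mu\Big[\frac{\sin^2(\Omega r/2)}{(\Omega r/2)^2}\Big]\ge0.9p .
$$
The triangular density is at most $1/\Omega$, and $\Omega\|a^*-c\|>12/p$. Hence
$$
\mathbb E_\omega\big[2e^{-\|\theta\|^2/2}\big]\le\frac{2\sqrt{2\pi}}{\Omega\|a^*-c\|}\le0.42p .
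$$
As $|\chi|\le1$, we have $|\chi(\omega)|>2e^{-\|\theta\|^2/2}$ with probability at least $p/3$. Fix such an $\omega$. By (3) and $|T_0|\le1$, the terms with $k\ge1$ have total absolute value greater than one. So some $k\ge1$ satisfies
$$
|\langle T_k,\zeta^{\otimes k}\rangle|\ge2^{-k}\sqrt{k!}.
$$

*A real direction.* Let
$$
u_\varphi=\delta\cos\varphi+\theta\sin\varphi=\tfrac12\big(e^{i\varphi}\zeta+e^{-i\varphi}\bar\zeta\big).
$$
The coefficient of $e^{ik\varphi}$ in the trigonometric polynomial $\langle T_k,u_\varphi^{\otimes k}\rangle$ is $2^{-k}\langle T_k,\zeta^{\otimes k}\rangle$. Hence $|\langle T_k,u_\varphi^{\otimes k}\rangle|\ge4^{-k}\sqrt{k!}$ for some $\varphi$. Put $u=8u_\varphi$. Either the real or the imaginary part $T$ of $T_k$ satisfies
$$
\|T\|\le1,\qquad|\langle T,u^{\otimes k}\rangle|\ge\sqrt{k!},\qquad\|u\|\le8\sqrt\Psi\le L .
$$
Lemma 1 gives $k\le eL^2$, so the algorithm selects this order and this part with probability at least $1/(2eL^2)$.

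*Estimation.* Let $W=e^{\langle\nu,x\rangle-\|\nu\|^2/2}$. The algorithm averages the unbiased estimator $We^{i\omega(y-\langle c,x\rangle)}H_k(x-\nu)$. By Cauchy–Schwarz, (F2) and (F3), its second moment is
$$
\mathbb E_\nu\big[W\|H_k(x-\nu)\|^2\big]\le(\mathbb EW^3)^{1/2}\big(\mathbb E\|H_k(x)\|^4\big)^{1/2}\le e^{3\|\nu\|^2/2}(3d)^k .
$$
Since $\|\nu\|\le2\lambda$, a fixed sample size of $d^{O(\Lambda^2)}$ gives error at most $\frac12e^{-L^2/2}$ with probability at least $1/2$.

*The update.* By Lemma 1, $\langle\hat v,u\rangle\ge1/80$ with probability at least $e^{-400L^2}$. In that case $|\langle\hat v,\delta\rangle|+|\langle\hat v,\theta\rangle|\ge2s_0$. Since $|\omega|\le\Omega$, it follows that
$$
|\langle\hat v,\mu-\nu\rangle|\ge s_0\qquad\text{or}\qquad\Omega|\langle\hat v,a^*-c\rangle|\ge s_0 .
$$
One of the four updates then decreases the corresponding term of $\Psi$ by at least $2s_0^2-s_0^2=s_0^2$. Multiplying the probabilities above gives $e^{-O(\Lambda^2)}$.

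Successful steps preserve $\|\mu-\nu\|\le\lambda$ and $\|a^*-c\|\le R$. Initially $\Psi\le N_1s_0^2$, so at most $N_1$ consecutive successful steps reach a state with $\|a^*-c\|\le R/2$. As $N_1=O(\Lambda^2)$, the algorithm reaches and returns such a state with probability at least $e^{-O(\Lambda^4)}$. ∎

## E. Proof of Lemma 3

Let $\Delta=\|w-w^*\|$. Initially $\Delta\le\sqrt2$ with probability $1/2$. Consider any state with $\Delta\le\sqrt2$ for which $E=\mathcal B\cap S_w$ has probability greater than $\varepsilon_0$. We show that the next step multiplies $\Delta^2$ by at most $1-\rho^2/8$, with probability at least $e^{-O(mq)}$.

*Geometry.* We have
$$
\frac{\varepsilon_0}2\le\gamma(S_w\setminus S_{w^*})\le\mathbb P\big(|\langle w-w^*,x\rangle|>\sqrt\Delta\big)+\mathbb P\big(t\le\langle w,x\rangle\le t+\sqrt\Delta\big)\le2\sqrt\Delta .
$$
Thus
$$
\Delta\ge\varepsilon_0^2/16. \tag{6}
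$$
Write $w^*=w\cos\vartheta+v\sin\vartheta$, where $v\perp w$ is a unit vector and $0<\vartheta\le\pi/2$. Then $\sin\vartheta\ge\Delta/2$. On $S_w\setminus S_{w^*}$,
$$
\langle v,x\rangle\le t\,\frac{1-\cos\vartheta}{\sin\vartheta}\le t. \tag{7}
$$

*A non-Gaussian moment.* Let $M_j=\mathbb E(\xi+1)^j$ for $\xi\sim\mathcal N(0,1)$. Gaussian integration by parts gives $M_{j+1}=M_j+jM_{j-1}$, with $M_0=M_1=1$. By induction,
$$
\sqrt j\le M_j/M_{j-1}\le\sqrt j+1. \tag{8}
$$
In particular, $\sqrt{j!}\le M_j\le2^j\sqrt{j!}$. It follows that $\sqrt{M_{2m}}\le3^mM_m$. Our choice of $m$ also gives $M_m\ge(m/e)^{m/2}\ge4(t+1)^m$.

Let $X$ have the law of $\langle v,x\rangle$ given $E$. Since $m$ is odd, (7) gives $(\langle v,x\rangle+1)^m\le(t+1)^m$ on $E\setminus S_{w^*}$. Applying Cauchy–Schwarz on $E\cap S_{w^*}$, we obtain
$$
\mathbb E(X+1)^m\le(t+1)^m+\frac{\sqrt{\mathbb P(\mathcal B\cap S_{w^*})\,M_{2m}}}{\varepsilon_0}\le\frac{M_m}2 .
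$$
Comparing coefficients of $s^m$ in $e^{s(z+1)}=e^{sz-s^2/2}e^{s+s^2/2}$ gives
$$
(z+1)^m=\sum_{k=0}^m\binom mkM_{m-k}\,\mathrm{He}_k(z).
$$
By (8), $\binom mkM_{m-k}/M_m\le m^{k/2}/k!$. Taking expectations at $z=X$ therefore yields
$$
\sum_{k=1}^m\frac{m^{k/2}}{\sqrt{k!}}\,|\mathbb Eh_k(X)|\ge\frac12 .
$$
Since $\sum_{k\ge1}3^{-k}=1/2$, some $k\in\{1,\dots,m\}$ satisfies
$$
|\mathbb Eh_k(X)|\ge\frac{\sqrt{k!}}{(3\sqrt m)^k}. \tag{9}
$$
The algorithm selects this $k$ with probability $1/m$.

*Rounding.* Let $V=\mathbb E[H_k(x_\perp)\mid E]$. For a symmetric tensor $A$ of unit norm, Hölder's inequality and (F3) give
$$
\langle A,V\rangle\le\mathbb P(E)^{-1/q}(q-1)^{k/2}\le e\,q^{k/2}.
$$
So $T=V/(e\,q^{k/2})$ has norm at most one. For $u=Lv$, (9) and (F2) give
$$
|\langle T,u^{\otimes k}\rangle|\ge3^k\sqrt{k!}/e\ge\sqrt{k!}.
$$
We also have $\mathbb E[\|H_k(x_\perp)\|^2\mid E]\le d^k/\varepsilon_0$. A fixed sample size of $d^me^{O(mq)}$ thus estimates $T$ to accuracy $\frac12e^{-L^2/2}$ with probability at least $1/2$. Rounding is invariant under positive scaling, so Lemma 1 gives $\langle\hat v,v\rangle\ge\rho$ with probability at least $e^{-O(mq)}$.

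*The update.* On this event, $\langle\hat v,w^*-w\rangle\ge\rho\Delta/2$. By (6), one of the $O(q+\log m)$ allowed step sizes lies in $[\rho\Delta/4,\rho\Delta/2]$. For that step size,
$$
\|w+s\hat v-w^*\|^2\le\Delta^2-s\rho\Delta+s^2\le(1-\rho^2/8)\Delta^2 .
$$
Since $\|w+s\hat v\|\ge1$, normalization is projection onto the unit ball, which does not increase the distance to $w^*$. This proves the claimed contraction.

After $N_2$ consecutive contractions, $\Delta^2\le2e^{-\rho^2N_2/8}\le\varepsilon_0^4/512$, which is incompatible with (6). Hence, with probability at least $\frac12e^{-O(mq)N_2}$, some iterate satisfies $\mathbb P(\mathcal B\cap S_w)\le\varepsilon_0$. Since $N_2=O(mq^2)$, this probability is $e^{-O(m^2q^3)}$. ∎
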